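\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\avg}{avg}
\newcommand{\mes}{\textnormal{\textsc{mes}}}

\title{\bf Proportionality Degree in Participatory Budgeting:\\ One Short Proof for Two Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Filos-Ratsikas, Gogulapati and Kalantzis that, in approval-based participatory budgeting, the Method of Equal Shares (\mes) and Phragm\'en's Sequential Rule both give every $T$-cohesive group an average of at least $\frac12\left(\cost(T)/\max_{t\in T}\cost(t)-1\right)$ approved projects. Their proof treats the two rules by different methods. Ours handles both with one elementary count: for each pair of voters in the group, it follows the larger of the two amounts that they have spent. We also give short instances showing that, for sets $T$ of any size whose projects have equal costs, the bound is tight up to an additive constant for both rules.
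\end{abstract}

\section{Introduction}
In participatory budgeting (PB), residents vote on projects, and a rule decides which ones to fund from a limited budget. A proportional rule should serve every group of voters who agree on a set of projects and whose share of the budget would pay for that set. Axioms such as Extended Justified Representation (EJR) \citep{aziz2017,peters2021} turn this requirement into a test that a rule passes or fails. The \emph{proportionality degree} \citep{aziz2018,skowron2021} turns it into a number: how many funded projects a member of such a group is guaranteed to approve, on average.

\citet{fgk2026} determined this number, up to an additive constant in the worst case, for the \emph{Method of Equal Shares} (\mes) and for \emph{Phragm\'en's Sequential Rule}. They obtained the same guarantee for both rules, but from two unrelated arguments. In this paper we derive both guarantees from one short lemma.

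\subsection{Our Contribution}
For a nonempty set $T$ of projects, write
\[
\lambda(T)=\frac{\cost(T)}{\max_{t\in T}\cost(t)}.
\]
We reprove the main result of \citet[Theorems 1 and 4]{fgk2026}: under either rule, every $T$-cohesive group has average satisfaction at least $(\lambda(T)-1)/2$. This holds for all approval ballots, all positive costs and every way of breaking ties (Theorems~\ref{thm:mes} and~\ref{thm:phr}).

The idea is as follows. Suppose that a group $V$ unanimously approves a project of cost $c$ that is never selected. Let $s_i$ be the amount that voter $i$ has spent, and consider
\[
\Phi=\sum_{i,j\in V}\max(s_i,s_j).
\]
Under either rule, a purchase raises $\Phi$ by at most $2c$ for each member of $V$ who approves it. Also, $\Phi$ is at least $|V|$ times the total spending of $V$. So the average satisfaction of $V$ is at least its spending divided by $2c$, and a $T$-cohesive group spends at least $\cost(T)-c$. The proof uses only the definitions of the rules.

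We also recover the upper bounds of \citet[Theorems 2 and 5]{fgk2026}, which concern worst-case instances. For every size of $T$, with unit costs in $T$, we give an instance with average satisfaction exactly $(\lambda(T)+1)/2$ for \mes, with ties broken against $T$ as in their paper, and one with exactly $\lambda(T)/2$ for Phragm\'en's rule (Theorems~\ref{thm:mes-upper} and~\ref{thm:phr-upper}). Finally, a small addition to our count replaces $\lambda(T)$ by $|T|\ge\lambda(T)$ in both lower bounds (Theorem~\ref{thm:size}).

\subsection{Related Work}
For Phragm\'en's rule, the closest work is that of \citet{skowron2021}, who proved the bound for unit costs. His potential function is the sum of squared deviations of the voters' balances from their mean; a quadratic potential appears earlier in \citep{skowron2017}. One computes how it changes when a balance is reset, and then offsets the payments above a suitable threshold against those below it. This argument is reused by \citet{israel2021}, \citet{masarik2023} and \citet{fgk2026}. We owe our outline to it: show that the group spends most of its money, and use a potential to bound its average payment. What we change is the potential. Ours charges every approval the same amount, so there is no quadratic identity to expand and no threshold to choose. It also allows a voter to pay only part of her balance, which is why it covers \mes.

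For \mes, \citet{fgk2026} construct an ordering of the voters that bounds their payments, pass to extremal payment vectors, and minimize over these. Another route has two stages. One first proves that \mes{} satisfies EJR \citep{peters2020,peters2021}, and then applies EJR to smaller and smaller subgroups. The second stage is due to \citet{sanchez2017} for unit costs. \citet[Theorem 1]{skowron2026a} extends it to PB with additive utilities, for integer costs and a number of voters divisible by the budget; for approval ballots his bound is $(|T|-1)/2$. This route is not available for Phragm\'en's rule, which fails EJR. Our proof needs neither stage.

That \mes{} resembles Phragm\'en's rule with the money paid in advance is a familiar observation \citep{lackner2023}. To our knowledge, the potential $\Phi$ and the common proof that it gives are new.

\section{Preliminaries}
We use the model of \citet{fgk2026}. An instance consists of a set $N$ of $n$ voters, a finite set $\mathcal T$ of projects with costs $\cost(t)>0$, a budget $B>0$, and an approval set $A_i\subseteq\mathcal T$ for each voter $i$. The \emph{supporters} of a project $t$ are the voters in $N_t=\{i\in N: t\in A_i\}$. The cost of a set of projects is the sum of their costs. A PB rule returns a \emph{proposal} $W\subseteq\mathcal T$ with $\cost(W)\le B$. Throughout, $T\subseteq\mathcal T$ is nonempty.

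\begin{definition}[$T$-Cohesive Group \citep{peters2021}]
A group $V\subseteq N$ is $T$-cohesive if $T\subseteq A_i$ for all $i\in V$ and $|V|\cdot B/n\ge\cost(T)$.
\end{definition}

\begin{definition}[Average Satisfaction]
The average satisfaction of a nonempty group $V$ with a proposal $W$ is $\avg_W(V)=\frac1{|V|}\sum_{i\in V}|W\cap A_i|$.
\end{definition}

\begin{definition}[Proportionality Degree \citep{fgk2026}]
On an instance where the rule $f$ returns $W$, its proportionality degree for $T$ is
\[
d_f(T)=\sup\{g : \avg_W(V)\ge\min(|T|,g)\text{ for every $T$-cohesive group }V\}.
\]
\end{definition}

Thus $d_f(T)\ge g$ if all $T$-cohesive groups have average satisfaction at least $g$, and $d_f(T)\le g$ if one of them has average satisfaction $g<|T|$.

\section{Average Satisfaction in Capped Spending Processes}
We first isolate what the two rules have in common.

\begin{definition}[Capped Spending Process]
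The voters start with no money, and all receive the same amounts at the same moments. Projects are added to $W$ one per round. Each round has a cap $\rho\in[0,\infty]$, and the \emph{offer} of a voter $i$ with current balance $b_i$ is $o_i=\min(b_i,\rho)$. The supporters of the selected project pay their offers, and the other voters pay nothing.
\end{definition}

Note that every voter has an offer in every round, whether or not she pays it.

\begin{lemma}\label{lem:pairs}
In a capped spending process, let $V$ be a nonempty group whose offers sum to at most $c>0$ in every round. If $V$ spends $S$ in total, then $\avg_W(V)\ge S/(2c)$.
\end{lemma}
\begin{proof}
Let $s_i$ be the amount that voter $i$ has spent so far, and let $\Phi=\sum_{i,j\in V}\max(s_i,s_j)$, where the sum is over all $|V|^2$ ordered pairs. Initially $\Phi=0$.

Fix a round with cap $\rho$, and let $E$ be the amount that each voter has received so far, so that $b_i=E-s_i$. In this round $\max(s_i,s_j)$ grows by at most $\rho$, and it cannot pass $E$. Hence it grows by at most
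\begin{equation}\label{eq:pair}
\min\bigl(E-\max(s_i,s_j),\,\rho\bigr)=\min(o_i,o_j).
\end{equation}
It does not grow at all unless $i$ or $j$ lies in the set $U$ of members of $V$ who approve the selected project. Therefore $\Phi$ grows by at most
\begin{equation}\label{eq:round}
\sum_{i\in U}\sum_{j\in V}o_j+\sum_{j\in U}\sum_{i\in V}o_i\le 2c\,|U|.
\end{equation}
Over all rounds, the numbers $|U|$ add up to $\sum_{i\in V}|W\cap A_i|$. So at the end
\[
|V|\cdot S=\sum_{i,j\in V}s_i\le\Phi\le 2c\,|V|\cdot\avg_W(V).\qedhere
\]
\end{proof}

\section{Proportionality Degree of the Method of Equal Shares}

\begin{definition}[Method of Equal Shares \citep{peters2020,peters2021}]
Each voter starts with balance $b_i=B/n$. An unselected project $t$ is $\rho$-affordable, for $\rho\ge0$, if $\sum_{i\in N_t}\min(b_i,\rho)=\cost(t)$. In each round the rule selects a project that is $\rho$-affordable for the least possible $\rho$, and each of its supporters $i$ pays $\min(b_i,\rho)$. The rule stops when no unselected project is $\rho$-affordable for any $\rho$.
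\end{definition}

This is a capped spending process in which all the money arrives before the first round.

\begin{theorem}\label{thm:mes}
Under \mes, every $T$-cohesive group $V$ has $\avg_W(V)\ge\frac12(\lambda(T)-1)$. Hence $d_{\mes}(T)\ge\frac12(\lambda(T)-1)$.
\end{theorem}
\begin{proof}
If $T\subseteq W$, then $\avg_W(V)\ge|T|\ge\lambda(T)$. Otherwise, fix $t\in T\setminus W$ and let $c=\cost(t)$. Recall that $V\subseteq N_t$.

In a round with cap $\rho$, the offers of $V$ sum to at most $c$. Otherwise, by continuity of $x\mapsto\sum_{i\in N_t}\min(b_i,x)$, the project $t$ would be $x$-affordable for some $x<\rho$. Likewise, $V$ holds at most $c$ when the rule stops, since otherwise $t$ would still be affordable. The group started with $|V|\cdot B/n\ge\cost(T)$, so it spends at least $\cost(T)-c$. By Lemma~\ref{lem:pairs},
\begin{equation}\label{eq:finish}
\avg_W(V)\ge\frac{\cost(T)-c}{2c}\ge\frac{\lambda(T)-1}{2},
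\end{equation}
as required.
\end{proof}

For the upper bound we use the staircase instance of \citet{fgk2026}, with its sizes chosen so that all payments come out even. The value $(\ell+1)/2$ is already known from multiwinner voting \citep{lackner2023}.

\begin{theorem}\label{thm:mes-upper}
For every integer $\ell\ge1$, there is an instance with a set $T$ of $\ell$ unit-cost projects and a $T$-cohesive group $V$ on which \mes, with ties broken against $T$, gives $\avg_W(V)=\frac12(\ell+1)=\frac12(\lambda(T)+1)$.
\end{theorem}
\begin{proof}
The voters form disjoint groups $Q_1,\dots,Q_\ell$ with $|Q_k|=k$, and $V$ consists of one voter from each group. The projects in $T$ are approved exactly by $V$. For each $k$ there is a further set $Z_k$ of $k$ projects approved exactly by $Q_k$. All costs are $1$ and $B=n$, so each voter starts with $1$ and $V$ is $T$-cohesive.

Suppose that $Q_{k+1},\dots,Q_\ell$ have spent everything and the other groups nothing, as is the case initially with $k=\ell$. Then no project has more than $k$ supporters with money, so no project is $\rho$-affordable for $\rho<1/k$. The rule therefore buys the $k$ projects in $Z_k$, each with $\rho=1/k$, and this exhausts $Q_k$. By induction, $W=Z_1\cup\dots\cup Z_\ell$, and the members of $V$ have satisfactions $1,2,\dots,\ell$.
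\end{proof}

\section{Proportionality Degree of the Phragm\'en Sequential Rule}

\begin{definition}[Phragm\'en's Rule \citep{phragmen1894,los2022}]
Each voter starts with no money and earns it continuously at rate $1$. An unselected project $p$ becomes \emph{due} as soon as its supporters together hold $\cost(p)$. If $\cost(W)+\cost(p)>B$, the rule then stops. Otherwise it adds $p$ to $W$, and the supporters of $p$ pay all that they hold. Projects are handled one at a time, and the rule also stops if no unselected project has a supporter.
\end{definition}

This is a capped spending process with $\rho=\infty$, so that offers equal balances.

\begin{theorem}\label{thm:phr}
Under Phragm\'en's rule, every $T$-cohesive group $V$ has $\avg_W(V)\ge\frac12(\lambda(T)-1)$. Hence $d_{\mathrm{Phrag}}(T)\ge\frac12(\lambda(T)-1)$.
\end{theorem}
\begin{proof}
As before, we may fix $t\in T\setminus W$ and let $c=\cost(t)$. The group $V$ never holds more than $c$, because time does not advance while $t$ is due. In particular, its offers sum to at most $c$ in every round.

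Since $t$ is never selected, the rule stops at some time $\tau$ because a due project $p$ does not fit in the budget. At that time the voters have spent $\cost(W)$ and still hold at least $\cost(p)$, so $n\tau>B$. Thus $V$ has earned $|V|\cdot\tau>\cost(T)$ and has spent at least $\cost(T)-c$. Lemma~\ref{lem:pairs} again gives \eqref{eq:finish}.
\end{proof}

For the upper bound we make the members of $V$ pay in turn, so that they never collect enough for a project in $T$. This idea is due to \citet{skowron2021} and is also used by \citet{fgk2026}. Their instances approach $\ell/2$ in the limit, and the one below attains it.

\begin{theorem}\label{thm:phr-upper}
For every integer $\ell\ge1$, there is an instance with a set $T$ of $\ell$ unit-cost projects and a $T$-cohesive group $V$ on which Phragm\'en's rule, however ties are broken, gives $\avg_W(V)=\ell/2$. On this instance, $d_{\mathrm{Phrag}}(T)\le\frac12\lambda(T)$.
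\end{theorem}
\begin{proof}
Let $r=2\ell$, $v=r(r+1)$ and $q=(1+\dots+v)+(1+\dots+r)=v(v+2)/2$. The voters form disjoint groups $V$ and $Q$ of sizes $v$ and $q$, and the budget is the integer $B=\ell n/v=\ell v/2+r$. The projects are:
\begin{itemize}
\item[-] the set $T$ of $\ell$ projects of cost $1$, approved exactly by $V$;
\item[-] a set $H$ of $2r$ projects of cost $1/2$, approved exactly by $Q$;
\item[-] for each $i\in V$, a set $Z_i$ of $B$ projects of cost $1$, approved exactly by $Q\cup\{i\}$.
\end{itemize}
The group $V$ is $T$-cohesive. Up to time $r/q$ it holds at most $vr/q=2r/(v+2)\le1/2$, so each of its members holds less than $1/2$. In this period $Q$ buys a project in $H$ whenever it holds $1/2$, and nothing else becomes due. The last project in $H$ is bought at time $r/q$.

From then on, each wait for the next due project is shorter than $1/q$, because $Q\cup\{i\}$ earns more than $1$ in that time and no set $Z_i$ can run out. We claim that after $k\ge0$ further purchases, and until the next project is due, the $j$-th smallest balance in $V$ is less than
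\[
j/q\quad\text{if }j\le k,\qquad\qquad (r+k+1)/q\quad\text{if }j>k.
\]
This is clear for $k=0$. If it holds for $k$, then throughout this wait $V$ holds less than
\[
\frac1q\Bigl(\sum_{j=1}^{v}j+\sum_{k<j\le v}(r+k+1-j)\Bigr)\le\frac{(1+\dots+v)+(r+\dots+1)}{q}=1.
\]
So the next due project is not in $T$, and it must lie in $Z_i$ for a richest voter $i\in V$. Buying it resets her balance to $0$ and moves each other member of $V$ up one rank. Everyone earns less than $1/q$ in the following wait, which gives the claim for $k+1$.

Thus, after $H$, the rule spends the remaining $B-r=\ell v/2$ on unit-cost projects that each have exactly one supporter in $V$. Hence $\avg_W(V)=\ell/2$.
\end{proof}

\section{Conclusion and Future Work}
The two rules obey the same bound for the same reason: voters have equal incomes, payments have a common cap, and a group never offers or retains more than the cost of an unselected project that it unanimously approves. The lower bounds remain true if leftover budget is afterwards spent in any way, since adding projects cannot lower satisfaction.

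The same count also removes the costs from the bound, as we show in Appendix~\ref{app:size}. We claim no priority for this form of the statement. For \mes{} it follows from \citet[Theorem 1]{skowron2026a} under the assumptions mentioned above, and that paper also studies an extension of Phragm\'en's rule to additive utilities.

\begin{theorem}\label{thm:size}
Under \mes{} and under Phragm\'en's rule, every $T$-cohesive group $V$ has $\avg_W(V)\ge\frac12(|T|-1)$.
\end{theorem}

In particular, upper bounds in terms of $\lambda(T)$ can only be worst-case statements, since $|T|$ can be arbitrarily large while $\lambda(T)<2$. It would be interesting to find the exact worst case of each rule for a given list of costs in $T$.

\appendix
\section{The proof of Theorem~\ref{thm:size}}\label{app:size}
We account separately for the selected part of $T$ and compare all other purchases with the cheapest unselected project in $T$. This device comes from proofs of EJR-type guarantees; see \citet{peters2021} and \citet[Theorem 2]{skowron2026b}.

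\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $P=T\cap W$. If $P=T$, then $\avg_W(V)\ge|T|$. Otherwise, let $t$ be a cheapest project in $T\setminus W$ and let $c=\cost(t)$. The proofs of Theorems~\ref{thm:mes} and~\ref{thm:phr} show that the offers of $V$ sum to at most $c$ in every round, and that $V$ spends at least $\cost(T)-c$.

In a round that selects some $p\in P$, all members of $V$ pay their offers, so these sum to at most $\cost(p)$. By \eqref{eq:pair}, such a round raises $\Phi$ by at most $|V|\cdot\cost(p)$. Using \eqref{eq:round} for all other rounds, we find that at the end
\[
|V|\cdot\bigl(\cost(T)-c\bigr)\le\Phi\le|V|\cdot\cost(P)+2c\,|V|\cdot\bigl(\avg_W(V)-|P|\bigr).
\]
By the choice of $t$, we have $\cost(T)-\cost(P)\ge c\,(|T|-|P|)$. Hence
\[
\avg_W(V)\ge|P|+\frac{|T|-|P|-1}{2}\ge\frac{|T|-1}{2}.\qedhere
\]
\end{proof}

\end{document}
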